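# Relative-Error Nonlinear Matrix Completion from Non-Uniformly Sampled Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matrix completion when a few random columns are observed in full and every other column is observed at a few random positions. We give an algorithm that, on an arbitrary real matrix, competes with the best algebraic variety of dimension $r$ and degree $K$, for instance the best union of $K$ subspaces. Outside an $\epsilon$ fraction of the entries, its expected squared error is at most $1+\epsilon$ times the total squared distance from the columns to that variety. This holds down to any prescribed precision, at a cost polylogarithmic in the precision.

For fixed $\epsilon,\alpha>0$, the algorithm reads $O(r^{1+\alpha}+\ln K)$ entries per column and $\mathrm{poly}(r,K)$ full columns, and it runs in polynomial time. We also show that $\Omega(r+\ln K)$ entries per column are necessary. The variety is unknown, the noise is arbitrary, and no incoherence, genericity, separation or curvature condition is required.

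## 1 Introduction

Matrix completion asks for an estimate of a matrix $M\in\mathbb R^{m\times n}$ from some of its entries. The classical theory assumes that the entries are sampled uniformly and that $M$ is close to an incoherent matrix of low rank (Candès and Recht, 2009; Recht, 2011). Wan, Yi and Zhang (2018) pointed out that applications often supply some complete columns. They studied a learner that observes

$$d\text{ full columns, drawn independently and uniformly from }[n],\tag{1a}$$

$$\text{in each column }j,\text{ a list }\mathcal O_j\text{ of }s\text{ positions, drawn independently and uniformly from }[m].\tag{1b}$$

We take the lists to be independent of (1a). Lists of different columns may depend on each other arbitrarily.

Their algorithm learns a subspace from the full columns and fits each remaining column to it. It is exact for incoherent low-rank matrices. Under Gaussian noise, its squared error exceeds that of the best low-rank approximation by at most $\epsilon\|M\|_F^2$.

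Full columns can reveal much more than a subspace. If the columns lie near a union of $K$ subspaces of dimension $r$, a low-rank method needs about $Kr$ entries per column, which may exceed $m$. Yet each column is described by $r$ numbers and one of $K$ labels. The same gap appears for a curved variety of dimension $r$ and degree $K$ (Ongie et al., 2017). We therefore ask whether an efficient algorithm can match the error of the best such nonlinear model while reading about $r+\ln K$ entries per column.

The main obstacle is noise. The usual way to learn a variety is to find polynomials that nearly vanish on the data. But a point at which these polynomials are small need not be close to the variety. The conversion depends on angles, curvature and singularities, all of which can be arbitrarily bad.

We show that this obstacle can be avoided. To predict one entry, our algorithm takes two steps:

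1. It uses the full columns to learn a positive polynomial in the observed coordinates and the missing one. The polynomial is regularized at the scale of the noise, and it is normalized so that every column has the same influence.
2. It minimizes this polynomial over the missing coordinate, in which the polynomial is quadratic.

The resulting error is within a factor $1+\epsilon$ of the best possible, after an $\epsilon$ fraction of the entries is set aside. Some such exception is unavoidable without incoherence, since a single large entry can be hidden even in a rank-one matrix.

The analysis uses the variety only through a dimension count, which shows that most polynomials of a suitable degree vanish on it to almost full order. For those polynomials, a data point can be replaced by its noise vector in almost every argument. This replacement gives the factor $1+\epsilon$.

## 2 Related Work

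We review work on linear and nonlinear completion, and then the sources of our tools.

**Low-Rank Matrix Completion.** Approximation from sampled rows and columns goes back to CUR decompositions (Drineas et al., 2008). It was developed for completion by Krishnamurthy and Singh (2013), Xu et al. (2015) and Wan et al. (2018). Balcan and Zhang (2016) use adaptively chosen full columns. They allow bounded deterministic noise for one subspace, and they treat mixtures of subspaces when only a few columns are corrupted. For uniformly sampled entries, stability under arbitrary noise was studied by Candès and Plan (2010) and Kelner et al. (2023). These completion guarantees assume incoherence or a similar regularity condition.

**Nonlinear Matrix Completion.** Eriksson et al. (2012) complete unions of subspaces under incoherence and separation conditions. Pimentel-Alarcón and Nowak (2016) study identifiability for generic data, and Tsakiris and Vidal (2018) analyze sparse subspace clustering with missing entries under geometric conditions.

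The closest work is that of Ongie et al. (2017, 2021). They introduced the variety model and the tensor lift used below, and they identified $K^{1/t}r$ as the number of entries per column suggested by a lift of order $t$. Their guarantees concern noiseless, generic data, with every sampling pattern observed repeatedly.

Diakonikolas and Kane (2020) made a related dimension count robust. They cover the near-zero set of a space of degree-$t$ polynomials of codimension $h$, in time exponential in $t^2h^{1/t}$. Our running time is polynomial in $2^th$. We know of no earlier relative-error guarantee for completion near general varieties.

**Scaling and Polynomial Methods.** Our normalization is a version of Tyler's estimator (Tyler, 1987) and the Forster transform (Forster, 2002), which Hardt and Moitra (2013) applied to subspace recovery. Marx et al. (2021) recover a function by minimizing a Christoffel–Darboux polynomial in one coordinate, and our second step follows this idea. High-order vanishing is the basis of the method of multiplicities (Dvir et al., 2013). The new ingredients here are the replacement of data by noise (Lemma 3) and the error bound derived from it (Lemma 4).

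## 3 Main Results

We first describe the algorithm and then state its guarantees.

### 3.1 The Proposed Algorithm

Let $R$ be a known bound on $\max_{i,j}|M_{ij}|$. For a matrix $C$ with columns $C^{(1)},\dots,C^{(n)}$, define its *lifted rank* of order $t$ by

$$\operatorname{rank}_t(C)=\dim\operatorname{span}\{(C^{(j)})^{\otimes t}:j\in[n]\}.$$

The algorithm competes with all matrices $C$ satisfying $\operatorname{rank}_t(C)\le h$. Distance to $C$ is measured in the original space, not in the lifted one.

Given integers $t,h\ge1$, an accuracy $\epsilon\in(0,1]$ and a noise level $\nu>0$, set

$$a=\frac1{\lceil100/\epsilon\rceil},\qquad T=ta^{-6},\qquad b=\lceil a^{-11}h^{1/t}\rceil,\qquad D=b^T,\qquad \sigma^2=\frac{\nu^2}{a^3},$$

$$L=\lfloor a^{-4}DT\ln(1+R^2/\sigma^2)\rfloor+1,\qquad N=a^{-5}LD^2,\qquad d=LN,\qquad s=Tb-1.$$

Consider a list $\mathcal I=(i_{l,k})_{l\in[T],k\in[b]}$ of rows, arranged in $T$ blocks of length $b$. The *sketch* of a vector $v\in\mathbb R^m$ is $x=(x_1,\dots,x_T)$, where $x_l=(v_{i_{l,k}}/\sigma)_{k\in[b]}\in\mathbb R^b$. For a positive definite $D\times D$ matrix $A$, put

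$$\Gamma_l=I_b+x_lx_l^\top,\qquad \Gamma(x)=\Gamma_1\otimes\cdots\otimes\Gamma_T,\qquad \Lambda_A(x)=\operatorname{tr}(A\,\Gamma(x)).$$

The polynomial $\Lambda_A$ is positive, and it is a strictly convex quadratic in each single coordinate of $x$.

**Algorithm 1 (Nonlinear completion).** Split the $d$ full columns into $L$ groups of size $N$. For each $(i,j)\in[m]\times[n]$, do the following.

1. Insert $i$ into $\mathcal O_j$ at a uniformly random position $(l,k)$, obtaining a list $\mathcal I$. Take all sketches with respect to $\mathcal I$.
2. Set $A=I_D$. For each group in turn, compute the Cholesky factorization $A=P^\top P$ and
$$Z=\frac DN\sum_{x\text{ in the group}}\frac{P\,\Gamma(x)P^\top}{\Lambda_A(x)}-I_D.$$
If $\|Z\|_F\le3a^2$, go to step 3. Otherwise replace $A$ by $P^\top(I_D-a^2Z/\|Z\|_F)P$.
3. Every coordinate of the sketch of column $j$ is known except $(l,k)$. Let $y$ be the value of this coordinate that minimizes $\Lambda_A$, and output $\hat M_{ij}=\sigma y$.

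### 3.2 Theoretical Guarantees

We call a random matrix $\hat M$ an *$(\epsilon,\Delta)$-completion* of $M$ if there is a random set $\mathcal E\subseteq[m]\times[n]$ such that

$$\mathbb E|\mathcal E|\le\epsilon mn\qquad\text{and}\qquad \mathbb E\sum_{(i,j)\notin\mathcal E}(\hat M_{ij}-M_{ij})^2\le\Delta.$$

The algorithm need not identify $\mathcal E$. Running time counts arithmetic operations and square roots. We begin with the case of a known noise level.

**Theorem 1.** *Let $M,C\in\mathbb R^{m\times n}$ satisfy $\operatorname{rank}_t(C)\le h$ and $\|M-C\|_F^2\le\nu^2mn$. Then Algorithm 1 returns an $(\epsilon,\Delta)$-completion of $M$ with*

$$\Delta=\|M-C\|_F^2+\epsilon\nu^2mn.$$

*It uses $s=\mathrm{poly}(1/\epsilon)\,t\,h^{1/t}$ entries per column. The number of full columns and the time per entry are at most $(2^th)^{\mathrm{poly}(1/\epsilon)}\ln^2(2+R/\nu)$.*

The excess error is proportional to the noise level $\nu^2$, however large $M$ is. The noise level can also be chosen from the full columns, which gives our main result.

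**Theorem 2.** *Given $t,h,\epsilon,R$ and a precision $\nu_0>0$, there is an algorithm in model (1a)–(1b) that returns, for every $M$ with entries bounded by $R$, an $(\epsilon,\Delta)$-completion with*

$$\Delta=(1+\epsilon)\max\Big\{\min_{\operatorname{rank}_t(C)\le h}\|M-C\|_F^2,\ \nu_0^2mn\Big\}.$$

*It uses $s=\mathrm{poly}(1/\epsilon)\,t\,h^{1/t}$ entries per column. The number of full columns and the time per entry are at most $(2^th)^{\mathrm{poly}(1/\epsilon)}\ln^4(2+R/\nu_0)$.*

By an *$(r,K)$-variety* we mean the set of real points of an algebraic set in $\mathbb C^m$ whose irreducible components have dimension at most $r$ and degrees summing to at most $K$. A union of $K$ affine subspaces of dimension $r$ is an example.

**Corollary 1.** *Let $\alpha\in(0,1]$ and $\lambda=\ln(3K)$. There is an algorithm whose output is, for every nonempty $(r,K)$-variety $V$, an $(\epsilon,\Delta)$-completion with*

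$$\Delta=(1+\epsilon)\max\Big\{\sum_{j=1}^n\operatorname{dist}(M^{(j)},V)^2,\ \nu_0^2mn\Big\}.$$

*The number of entries per column is*

$$s=\mathrm{poly}(1/\epsilon)\,(r+\lambda)(2+r/\lambda)^\alpha\le\mathrm{poly}(1/\epsilon)\,(r^{1+\alpha}+\lambda).$$

*The number of full columns and the time per entry are at most*

$$\big((r+1)(3K)^{1/\alpha}\big)^{\mathrm{poly}(1/\epsilon)}\ln^4(2+R/\nu_0).$$

Neither $s$ nor $d$ depends on $m$ or $n$. For fixed $\epsilon$, we get $s=O(r+\ln K)$ in polynomial time when $r=O(\ln K)$. Taking $\alpha=\min\{1,1/\ln(2+r/\lambda)\}$ gives the same $s$ for all $r$ in quasi-polynomial time. This dependence on $r$ and $K$ is optimal.

**Proposition 1.** *Let $r,K\ge1$, $\epsilon\le1/20$, $q=r+\lfloor\log_2K\rfloor$ and $m=\lfloor q/(10\epsilon)\rfloor$. Consider any algorithm in model (1a)–(1b) with $s\le m/2$ and $d\le n/4$. There is a zero-one matrix with columns on an $(r,K)$-variety for which its output is not an $(\epsilon,\Delta)$-completion for any $\Delta<\epsilon mn/16$.*

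Compared with Theorem 2 of Wan et al. (2018), Corollary 1 replaces the subspace by a variety, Gaussian noise by arbitrary noise, and additive error by relative error. It also drops incoherence. The price is the exceptional set and a larger number of full columns. Since $md+ns$ entries are read in total, the saving applies to wide matrices.

## 4 Analysis

We derive the results from four lemmas, which are proved in the appendix together with Proposition 1. Tensor factors are always placed in the order of their block indices.

### 4.1 Proof of Theorem 1

Fix a list $\mathcal I$ and a matrix $A\succ0$. Let $j$ be uniform on $[n]$, and let $x$, $c$ and $e=x-c$ be the sketches of the $j$-th columns of $M$, $C$ and $M-C$. In the four lemmas, $\mathbb E$ refers to $j$ only. Write $\Lambda=\Lambda_A(x)$ and $\gamma=4a^2$. We call $A$ *balanced* if

$$\Sigma:=D\,\mathbb E\big[\Gamma(x)/\Lambda\big]\preceq(1+\gamma)A^{-1}.$$

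**Lemma 1.** *For every list $\mathcal I$, step 2 produces a balanced matrix with probability at least $1-a$ over the full columns.*

The next lemma says that a balanced matrix cannot favor particular directions in any set of blocks.

**Lemma 2.** *Let $A$ be balanced. For every $S\subseteq[T]$ there is a function $u_S(x)\ge0$ with $\mathbb Eu_S=1+\gamma$ such that, for every $x$ and all positive semidefinite $b\times b$ matrices $H_l$,*

$$\operatorname{tr}\Big(A\Big(\bigotimes_{l\in S}H_l\otimes\bigotimes_{l\notin S}\Gamma_l\Big)\Big)\le u_S(x)\,\Lambda\prod_{l\in S}\frac{\operatorname{tr}H_l}{b}.$$

Let $F\subseteq(\mathbb R^b)^{\otimes T}$ be the span of all products $z_1\otimes\cdots\otimes z_T$ that agree with the sketch of a single column of $C$ in at least $t$ blocks. For a fixed set $W$ of $t$ blocks, $\bigotimes_{l\in W}c_l$ is a fixed linear image of $(C^{(j)})^{\otimes t}$. Hence

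$$\frac{\dim F}{D}\le\binom Tt\frac h{b^t}\le(3a^{-6})^ta^{11t}\le3a^5.\tag{2}$$

This is our only use of the assumption on the lifted rank. A quadratic form that vanishes on $F$ allows us to replace the data by the noise.

**Lemma 3.** *Let $A_0\succeq0$ vanish on $F$, and put $J=(6T/t)^t$. For any column $j$, any numbers $\beta_l\ge0$ and any matrices $B_l\succeq\beta_lx_lx_l^\top$,*

$$\operatorname{tr}\Big(A_0\bigotimes_{l=1}^T(B_l+\beta_lx_lx_l^\top)\Big)\le J^2\operatorname{tr}\Big(A_0\bigotimes_{l=1}^T(B_l+\beta_le_le_l^\top)\Big).$$

Although $J$ is large, $(\ln J)/T$ is small, so the loss per block is negligible. To make this precise, define

$$\eta_l=\frac{\|e_l\|_2^2}b,\qquad \bar\eta=\frac1T\sum_l\mathbb E\eta_l,\qquad \delta_l=\frac1\Lambda\operatorname{tr}\Big(A\Big(x_lx_l^\top\otimes\bigotimes_{l'\ne l}\Gamma_{l'}\Big)\Big)\in[0,1].$$

**Lemma 4.** *If $A$ is balanced, then*

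$$\frac1T\sum_{l=1}^T\mathbb E\big[\delta_l\,\mathbf 1\{\eta_l\le a\}\big]\le(1+2a)\bar\eta+2a^4.$$

We now prove the theorem. Choose the entry $(i,j)$ uniformly. The law of $\mathcal O_j$ does not depend on $j$, so the list $\mathcal I$ consists of independent uniform rows. Moreover, $\mathcal I$, the position $(l,k)$, the index $j$ and the full columns are mutually independent.

The matrix $A$ depends only on $\mathcal I$ and the full columns. We condition on these and assume that $A$ is balanced. The triple $(j,l,k)$ is then still uniform.

*The error at one position.* Define a positive definite $b\times b$ matrix $Q$ by

$$z^\top Qz=\frac1\Lambda\operatorname{tr}\Big(A\Big(zz^\top\otimes\bigotimes_{l'\ne l}\Gamma_{l'}\Big)\Big).$$

Then $x_l^\top Qx_l=\delta_l$ and $\operatorname{tr}Q=1-\delta_l$. Lemma 2 gives $Q\preceq(u/b)I_b$, where $u=u_{\{l\}}(x)$.

Replacing the block $x_l$ by $z$ changes $\Lambda_A$ to $\Lambda\cdot(\operatorname{tr}Q+z^\top Qz)$. Minimizing over the $k$-th coordinate therefore gives

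$$\frac{M_{ij}-\hat M_{ij}}\sigma=\frac{(Qx_l)_k}{Q_{kk}}.$$

Call $(j,l,k)$ *good* if

$$\eta_l\le a,\qquad\delta_l\le a,\qquad u-bQ_{kk}\le a.$$

For a good triple, $u\ge\operatorname{tr}Q\ge1-a$. The function $u/(u-a)^2$ is decreasing for $u>a$, so it is at most $(1-a)/(1-2a)^2\le1+4a$. We also have $\|Qx_l\|_2^2\le(u/b)\delta_l$. Together with $Q_{kk}\ge(u-a)/b$, these bounds give, for every $j$ and $l$,

$$\frac1b\sum_{k:\,(j,l,k)\text{ good}}\frac{(Qx_l)_k^2}{Q_{kk}^2}\le(1+4a)\,\delta_l\,\mathbf 1\{\eta_l\le a\}.\tag{3}$$

*Most triples are good.* Put $\bar\delta=T^{-1}\sum_l\mathbb E\delta_l$. Lemma 4, the bound $\delta_l\le1$ and Markov's inequality give

$$\bar\delta\le(1+2a)\bar\eta+2a^4+\bar\eta/a.$$

The variable $u-bQ_{kk}$ is nonnegative, and its mean over $(j,l,k)$ is $\gamma+\bar\delta$. Applying Markov's inequality to the three conditions,

$$\Pr[(j,l,k)\text{ is not good}]\le\frac{\bar\eta+2\bar\delta+\gamma}a.\tag{4}$$

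*Averaging over the list.* Let $\rho=\|M-C\|_F^2/(mn)$. The mean of $\bar\eta$ over $\mathcal I$ is $\rho/\sigma^2\le a^3$. Let $\mathcal E$ consist of the entries for which $A$ is unbalanced or the triple is not good. By Lemma 1 and (4),

$$\frac{\mathbb E|\mathcal E|}{mn}\le a+\frac{a^3+2\big((1+2a)a^3+2a^4+a^2\big)+4a^2}{a}\le8a\le\epsilon.$$

By (3), Lemma 4 and $\rho\le\nu^2$,

$$\frac1{mn}\,\mathbb E\sum_{(i,j)\notin\mathcal E}(\hat M_{ij}-M_{ij})^2\le(1+4a)\big((1+2a)\rho+2a\nu^2\big)\le\rho+9a\nu^2\le\rho+\epsilon\nu^2.$$

Finally, $s\le2a^{-17}th^{1/t}$ and $D\le(2a^{-11})^Th^{a^{-6}}=(2^th)^{\mathrm{poly}(1/\epsilon)}$. Since $T$ and $1/a$ are at most $D$, we have $d\le D^{O(1)}\ln^2(2+R/\nu)$. Each entry takes $dD^{O(1)}$ operations. ∎

### 4.2 Proof of Theorem 2

Let $\rho\,mn$ be the minimum in the statement. The choice $C=0$ shows that $\rho\le R^2$. Put $\omega=\epsilon/8$, and consider the levels $\nu_p^2=(1+\omega)^p\nu_0^2$ for $0\le p\le p_*$, where $p_*$ is the first index with $\nu_p\ge R$.

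For Algorithm 1 with accuracy $\omega^2$ and noise level $\nu_p$, define

$$\ell_p=\mathbb E\min\big\{(\hat M_{ij}-M_{ij})^2/\nu_p^2,\ 1/\omega\big\},$$

where the expectation includes a uniform choice of $(i,j)$. If $\nu_p^2\ge\rho$, Theorem 1 gives $\ell_p\le1+\omega^2+\omega\le1+2\omega$.

The variable inside this expectation can be sampled using full columns alone. We take fresh full columns for step 2 and one more as column $j$, and we draw $i$ and $\mathcal O_j$ ourselves. By Hoeffding's inequality, $O(\omega^{-4}\ln((p_*+1)/\omega))$ independent trials per level estimate every $\ell_p$ within $\omega$, except with probability $\omega$.

Choose the first $p$ whose estimate is at most $1+3\omega$, or $p_*$ if there is none. Run Algorithm 1 at that level with fresh full columns and the given lists $\mathcal O_j$. If all estimates are accurate, then

$$\nu_p^2\le\max\{\nu_0^2,(1+\omega)\rho\}\qquad\text{and}\qquad\ell_p\le1+4\omega.$$

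In that case, let $\mathcal E$ contain the entries with squared error above $\nu_p^2/\omega$. Otherwise let it contain all entries. Then

$$\mathbb E|\mathcal E|\le\big(\omega(1+4\omega)+\omega\big)mn\le\epsilon mn.$$

The expected error outside $\mathcal E$ is at most $(1+4\omega)(1+\omega)\max\{\nu_0^2,\rho\}\,mn\le\Delta$.

The value of $s$ does not depend on the level, and no run needs more full columns than a run at level $\nu_0$. So all samples can be drawn in advance. The resource bounds follow from Theorem 1 and $p_*=O(\omega^{-1}\ln(2+R/\nu_0))$. ∎

### 4.3 Proof of Corollary 1

Let $C^{(j)}$ be a point of $V$ nearest to $M^{(j)}$. By Lemma 5 in the appendix, $\operatorname{rank}_t(C)\le h:=K\binom{r+t}t$ for every $t$. Set

$$w=2+r/\lambda,\qquad\theta=1+\alpha\ln w,\qquad t=\lceil\lambda/\theta\rceil\le2\lambda.$$

Then $K^{1/t}\le\exp(\theta)\le3w^\alpha$ and $\binom{r+t}t^{1/t}\le3(1+r/t)$. Hence $th^{1/t}\le9w^\alpha(r+2\lambda)$.

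Next, $\binom{r+t}t\le(r+1)\binom{r+t-1}{t-1}$. The function $\tau\mapsto\tau(1+\ln(1+r/\tau))$ is increasing and $t-1<\lambda/\theta$, so

$$\ln\binom{r+t-1}{t-1}\le\frac\lambda\theta\big(1+\ln(\theta w)\big)\le\frac\lambda\theta(\theta+\ln w)\le\lambda\Big(1+\frac1\alpha\Big).$$

Thus $2^th\le(r+1)(3K)^{4+1/\alpha}$, and Theorem 2 gives the result. ∎

## 5 Conclusion

A polynomial number of full columns suffices to compete with every variety of dimension $r$ and degree $K$. The error is within a factor $1+\epsilon$ on all but an $\epsilon$ fraction of the entries, and the number of entries per column is nearly optimal in $r$ and $K$.

The contribution is theoretical. The algorithm predicts entries without producing a variety, and the exponent of its running time is a large polynomial in $1/\epsilon$. We leave open whether the time can be made polynomial in $1/\epsilon$, and whether $O(r+\ln K)$ entries per column suffice in polynomial time for all $r$.

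## A Supplementary Analysis

We collect the standard facts that we use and then give the remaining proofs.

### A.1 Supporting Theorems

On positive semidefinite matrices, the tensor product is monotone in each factor. Inversion reverses the order of positive definite matrices. For $1\le t\le T$,

$$\sum_{i\le t}\binom Ti\le\exp(t)\,(T/t)^t\le(3T/t)^t.$$

**Lemma 5** (Chardin, 1989). *On an irreducible complex affine variety of dimension $r$ and degree $K$, the polynomials of degree at most $t$ span a space of functions of dimension at most $K\binom{r+t}t$.*

This is Chardin's bound on the Hilbert function, applied to the projective closure. Summing over components shows that $\operatorname{rank}_t(C)\le K\binom{r+t}t$ whenever the columns of $C$ lie on an $(r,K)$-variety.

### A.2 Proof of Lemma 1

Consider one round, conditioned on the earlier groups. Let $X=DP\,\Gamma(x)P^\top/\Lambda$ and

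$$\bar Z=\mathbb EX-I=P\Sigma P^\top-I.$$

The matrix $X$ is positive semidefinite with trace $D$, so $\|X\|_F\le D$. The current group is fresh, so Chebyshev's inequality gives

$$\Pr\big[\|Z-\bar Z\|_F>a^2\big]\le\frac{D^2}{Na^4}=\frac aL.$$

With probability at least $1-a$, we therefore have $\|Z-\bar Z\|_F\le a^2$ in every round. Assume this event.

If the stopping test succeeds, then $\|\bar Z\|_F\le4a^2=\gamma$. Hence $P\Sigma P^\top\preceq(1+\gamma)I$, which means that $A$ is balanced. It remains to show that the test succeeds in some round. Define

$$\Phi(A)=\mathbb E\ln\Lambda_A(x)-\frac1D\ln\det A.$$

Since $\Gamma(x)\succeq I$ and $\operatorname{tr}A\ge D(\det A)^{1/D}$, we always have $\Phi(A)\ge\ln D$. Initially,

$$\Phi(I)\le\ln D+T\ln(1+R^2/\sigma^2).$$

Suppose that the test fails. Put $G=a^2Z/\|Z\|_F$, so that the new matrix is $A'=P^\top(I-G)P\succ0$. Then

$$\frac{\Lambda_{A'}(x)}{\Lambda_A(x)}=1-\frac{\operatorname{tr}(GX)}D,\qquad \operatorname{tr}(G\bar Z)\ge3a^4-a^4=2a^4.$$

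We use $\ln(1-y)\le-y$, and $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. These give

$$\Phi(A')-\Phi(A)\le\frac{-\operatorname{tr}(G(\bar Z+I))+\operatorname{tr}G+\|G\|_F^2}D\le-\frac{a^4}D.$$

Because $La^4/D>T\ln(1+R^2/\sigma^2)$, the test cannot fail in all $L$ rounds. ∎

### A.3 Proof of Lemma 2

Write $\Gamma_{-S}=\bigotimes_{l\notin S}\Gamma_l$ and $\Sigma_{-S}=D\,\mathbb E[\Gamma_{-S}/\Lambda]$, with an empty product equal to $1$. Let $I_S$ be the identity on the blocks in $S$. Since $\Gamma_l\succeq I_b$, we have $\Sigma\succeq I_S\otimes\Sigma_{-S}\succ0$. As $A$ is balanced,

$$A\preceq(1+\gamma)\Sigma^{-1}\preceq(1+\gamma)\,I_S\otimes\Sigma_{-S}^{-1}.$$

The claimed inequality follows with

$$u_S(x)=(1+\gamma)\,b^{|S|}\operatorname{tr}(\Sigma_{-S}^{-1}\Gamma_{-S})/\Lambda.$$

The mean of this function is $(1+\gamma)\,b^{|S|}\,b^{T-|S|}/D=1+\gamma$. ∎

### A.4 Proof of Lemma 3

Write $x_U=\bigotimes_{l\in U}x_l$, and define $c_U$ and $e_U$ in the same way. Let $\mathcal P$ be the set of pairs $(U',W)$ with $U'\subseteq W\subseteq[T]$ and $|W|<t$. Then $|\mathcal P|\le2^t(3T/t)^t=J$.

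For $U\subseteq[T]$, define a seminorm on $\bigotimes_{l\in U}\mathbb R^b$ by

$$\|\zeta\|_U^2=\operatorname{tr}\Big(A_0\Big(\zeta\zeta^\top\otimes\bigotimes_{l\notin U}B_l\Big)\Big).$$

Expand $x_U=\sum_{W\subseteq U}c_W\otimes e_{U\setminus W}$. A term with $|W|\ge t$ has seminorm zero, because its product with any tensor on the remaining blocks belongs to $F$. In each other term, substitute $c_l=x_l-e_l$ to obtain

$$c_W\otimes e_{U\setminus W}=\sum_{U'\subseteq W}(-1)^{|W\setminus U'|}\,x_{U'}\otimes e_{U\setminus U'}.$$

The triangle and Cauchy–Schwarz inequalities give

$$\|x_U\|_U^2\le J\sum_{(U',W)\in\mathcal P,\ W\subseteq U}\|x_{U'}\otimes e_{U\setminus U'}\|_U^2.$$

Multiply by $\prod_{l\in U}\beta_l$ and sum over $U$. The left side becomes the left side of the lemma.

On the right, fix $(U',W)$ and enlarge the range of $U$ to all supersets of $U'$. The sum over $U$ then equals

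$$\operatorname{tr}\Big(A_0\Big(\bigotimes_{l\in U'}\beta_lx_lx_l^\top\otimes\bigotimes_{l\notin U'}(B_l+\beta_le_le_l^\top)\Big)\Big).$$

Since $\beta_lx_lx_l^\top\preceq B_l$, this is at most $\operatorname{tr}\big(A_0\bigotimes_l(B_l+\beta_le_le_l^\top)\big)$. There are at most $J$ pairs $(U',W)$, which proves the lemma. ∎

### A.5 Proof of Lemma 4

*Removing $F$.* Let $\Pi$ be the orthogonal projector onto $A^{1/2}F$. Put $A_1=A^{1/2}\Pi A^{1/2}$ and $A_0=A-A_1$. Both matrices are positive semidefinite, and $A_0$ vanishes on $F$. Since $A$ is balanced, (2) gives

$$\mathbb E\,\frac{\operatorname{tr}(A_1\Gamma(x))}\Lambda=\frac{\operatorname{tr}(\Pi A^{1/2}\Sigma A^{1/2})}D\le(1+\gamma)\,3a^5\le a^4.\tag{5}$$

*Applying Lemma 3.* Call block $l$ *light* if $\eta_l\le a$, and *heavy* otherwise. Make the choices in the first two columns of the table.

| | $\beta_l$ | $B_l$ | $H_l$ | $f_l$ | $g_l$ |
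|---|---|---|---|---|---|
| light | $a$ | $(1-a^2)\Gamma_l+(a^2-a\eta_l)I$ | $(1-\eta_l/a)I+e_le_l^\top/a$ | $1-a\eta_l$ | $1+a-a^2$ |
| heavy | $0$ | $(1-a^2)\Gamma_l+a^2I$ | $I$ | $1$ | $1-a^2$ |

In both cases $B_l\succeq\beta_lx_lx_l^\top$, $H_l\succeq0$ and $\operatorname{tr}H_l=b$. Moreover,

$$B_l+\beta_le_le_l^\top=(1-a^2)\Gamma_l+a^2H_l,\qquad B_l+\beta_lx_lx_l^\top=f_lI+g_lx_lx_l^\top.$$

Apply Lemma 3, use $A_0\preceq A$, expand the tensor product, and apply Lemma 2 to each term. For every column, this gives

$$\frac1\Lambda\operatorname{tr}\Big(A_0\bigotimes_l(f_lI+g_lx_lx_l^\top)\Big)\le J^2\sum_{S\subseteq[T]}a^{2|S|}(1-a^2)^{T-|S|}\,u_S(x).\tag{6}$$

The weights on the right do not depend on the column, and they sum to one. So the expectation of the right side is $(1+\gamma)J^2\le2J^2$.

*Taking logarithms.* For $W\subseteq[T]$, define

$$\pi(W)=\frac1\Lambda\operatorname{tr}\Big(A_0\Big(\bigotimes_{l\in W}x_lx_l^\top\otimes\bigotimes_{l\notin W}I_b\Big)\Big),\qquad Y(W)=\sum_{l\in W}\ln g_l+\sum_{l\notin W}\ln f_l.$$

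The numbers $\pi(W)$ are nonnegative, and they sum to $\operatorname{tr}(A_0\Gamma(x))/\Lambda\le1$. The left side of (6) equals $\sum_W\pi(W)\exp Y(W)$.

Complete $\pi$ to a probability distribution by giving the missing mass to an extra outcome with $Y=0$. Jensen's inequality over the column and $W$ then yields

$$\mathbb E\sum_W\pi(W)Y(W)\le\ln(2J^2+1)\le\ln(3J^2).\tag{7}$$

Let $\kappa=\ln(1+a-a^2)$ and $\kappa'=a/(1-a^2)$. We use the inequality $\ln(1-y)\ge-y/(1-y)$.

- For a light block, $\ln g_l=\kappa$ and $\ln f_l\ge-\kappa'\eta_l$.
- For a heavy block, $\ln f_l=0$ and $\ln g_l\ge-\kappa'a\ge-\kappa'\eta_l$.

Therefore

$$Y(W)\ge\kappa\,\big|\{l\in W:l\text{ is light}\}\big|-\kappa'\sum_l\eta_l.$$

Splitting $A=A_0+A_1$ in the definition of $\delta_l$ gives

$$\delta_l\le\sum_{W\ni l}\pi(W)+\frac{\operatorname{tr}(A_1\Gamma(x))}\Lambda.$$

Combining the last two inequalities with (5) and (7), we obtain

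$$\frac1T\sum_l\mathbb E\big[\delta_l\mathbf 1\{\eta_l\le a\}\big]\le\frac{\kappa'}\kappa\,\bar\eta+\frac{\ln(3J^2)}{\kappa T}+a^4.$$

Since $a\le1/100$, we have $\kappa\ge a(1-1.5a)$ and $\kappa'/\kappa\le1+2a$. We also have

$$\ln(3J^2)\le t\big(4.7+12\ln(1/a)\big)\le0.6\,t/a.$$

As $T=ta^{-6}$, the middle term is at most $a^4$. This proves the lemma. ∎

### A.6 Proof of Proposition 1

Fill the first $q$ rows of $M$ with independent uniform bits, and fill the other rows with zeros. Fixing the first $\lfloor\log_2K\rfloor$ bits of a column confines it to an affine subspace of dimension $r$. So all columns lie on an $(r,K)$-variety.

Each entry is observed with probability at most $s/m+d/n\le3/4$. An unobserved bit is independent of the observations, so its prediction is wrong by at least $1/2$ with probability at least $1/2$. Hence, for some fixed $M$, the expected number of entries with error at least $1/2$ is at least

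$$qn/8\ge5\epsilon mn/4.$$

For an $(\epsilon,\Delta)$-completion, this expected number is at most $\epsilon mn+4\Delta$. It follows that $\Delta\ge\epsilon mn/16$. ∎
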